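# Order-Optimal Auxiliary Signal Power for Maneuvering Vehicle Platoons under False Data Injection of Unknown Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how small the auxiliary signal that protects a vehicle-to-vehicle (V2V) link can be when the platoon is free to vary its speed. Both the state channel and the auxiliary channel suffer False Data Injection (FDI) of arbitrary amplitude and unknown rate $\bar d$. The auxiliary output is sent in periodic packets, the follower has no other measurement of the sender, and the sender's speed, acceleration, and jerk are bounded. Let $\gamma$ be a nondecreasing error profile with $\gamma(r)\ge r$ and equality on $[0,1]$. For every sufficiently large $c$, the least worst-case auxiliary power compatible with an ultimate estimation error $c\gamma(\bar d)$ is $\big(\int_0^\infty r^3\gamma(r)^{-2}dr\big)^{1/2}$, up to factors independent of $\gamma$. Hence no design of finite power has an error linear or quadratic in $\bar d$, and an error of order $\bar d^{\,2}(\ln\bar d)^\theta$ for large $\bar d$ is attainable exactly when $\theta>1/2$. The lower bound covers all causal designs. The upper bound is attained by an explicit design with one scalar output. Under a common Lyapunov condition, the same integral decides whether a switched predecessor-following platoon can meet the profile with finite auxiliary power.

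## I. Introduction

Vehicles in a cooperative platoon regulate their spacing using motion data received from other vehicles [2], [3]. An attacker who alters these data therefore acts directly on the control input. Secure estimators based on redundancy remove this influence when enough channels remain uncorrupted [4]. When every channel may be corrupted, the defender can instead transmit the output of an additional time-varying system that is coupled to the plant [5].

Eslami and Yu [1] developed the second approach for platoons with switched powertrain dynamics. Their attacks may have any amplitude, provided that their rate is bounded by some unknown $\bar d$, and their observer has an ultimate error proportional to $\bar d$. Their auxiliary system, however, is driven by the vehicle's position relative to a pre-agreed constant-speed trajectory. To keep its output bounded, they admit only maneuvers whose speed deviation is integrable [1, Remark 7]. This excludes any lasting change of cruising speed.

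Related limitations are known in control over finite-rate channels. Martins [6] showed that a finite data rate precludes finite-gain stabilization, whereas Liberzon and Nešić [7] obtained input-to-state stability with nonlinear gains. Nair [8] characterized worst-case estimation over a given error-prone channel. In these works the channel is fixed, rather than degraded by an adversary of unknown strength.

Separately, Köken and Tuncel [9] asked for the least energy that achieves a prescribed distortion at every noise level. Their formulation, pursued in [10] and [11], is the closest to ours. It concerns a Gaussian source and a Gaussian channel, and has no causal tracking requirement.

These results leave open whether the maneuver restriction of [1] can be removed, and at what cost. This paper answers both questions for an auxiliary output sent in periodic packets. The contributions are the following.

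1. A bounded auxiliary output is shown to be incompatible with free maneuvers when the attack rate is unrestricted. A lower bound on the auxiliary power is then proved for every causal design and every error profile, even for arbitrarily gentle maneuvers.
2. A scalar auxiliary system and an observer are constructed that match the lower bound up to factors independent of the profile. Neither uses the attack rate. Constant attacks are removed exactly in finite time.
3. For a predecessor-following chain whose modes share a quadratic Lyapunov function, the design gives bounded spacing errors and finite auxiliary power for every leader with bounded speed and acceleration. A converse holds for arbitrary causal controllers.

Several ingredients have earlier sources. Layered coding with an uncoded residual appears in [10], and each of our layers is a send-on-delta rule with linear prediction [12]. The layers are combined in the manner of Lepskii [13], and the lower bound flips one random sign at a time, as in Assouad [14]. The square in the final criterion reflects the square-summability over scales of the deviations of a Lipschitz function from affine functions [15].

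Section II states the problem. Section III proves the lower and upper bounds. Section IV treats the closed loop, Section V evaluates particular profiles, and Section VI gives conclusions.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\|f\|_{\mathcal P}^2=\limsup_{T\to\infty}T^{-1}\int_0^T\|f\|^2dt$ is the power of $f$. The map $\operatorname{sat}_W$ is the projection onto $[-W,W]$, and $\operatorname{sat}_\infty$ is the identity. For an interval $I=[t,t']$, we write $\delta_If=f(t')-f(t)$. The letter $C$ denotes an absolute constant that may change between occurrences.

## II. Problem Formulation

The model is that of [1], except that the auxiliary system may be nonlinear and its output is sent in packets.

### A. Switched Vehicle Dynamics

Vehicle $i$ obeys
$$\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_{\sigma(t)}\dot a_i=u_i-a_i,$$
where $\sigma$ is piecewise constant with values in a finite set $\mathcal S$, and each lag $\tau_p$ is positive. Until Section IV we consider one link and omit vehicle indices. Given pre-agreed constants $s_c$ and $v_c$, the sender's *motion* is
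$$\bar x=[\bar s,\ \bar v,\ a]^\top,\qquad \bar s=s-s_c-v_ct,\qquad \bar v=v-v_c .$$
For $V>0$, let $\mathcal M_V$ be the set of motions with $|\bar v|,|a|,|\dot a|\le V$. The initial position is arbitrary. Each such motion can be produced under any $\sigma$ by the input $u=a+\tau_\sigma\dot a$.

### B. Auxiliary System and Observer

The auxiliary channel satisfies the following condition.

**Assumption 1.** The two vehicles share a clock. Auxiliary packets $y(t_\nu)\in\mathbb R^{m_z}$ are sent at the times $t_\nu=\nu\Delta$, $\nu\ge0$. Time is measured in units of five packet periods, so that $\Delta=1/5$.

Holding each packet for one period gives
$$\|y\|_{\mathcal P}^2=\limsup_{T\to\infty}\frac{\Delta}{T}\sum_{t_\nu\le T}\|y(t_\nu)\|^2 .$$
The follower receives
$$\bar x^*(t)=\bar x(t)+x^a(t),\qquad y^*(t_\nu)=y(t_\nu)+y^a(t_\nu),$$
and has no other information about the sender.

A *design* consists of two causal Borel maps. The auxiliary system maps $\bar x$ to $y$, and the observer maps $(\bar x^*,y^*)$ to an estimate $\hat x^a$ of $x^a$. The estimation error is $\tilde x^a=x^a-\hat x^a$. The position components of these signals are denoted by $\bar s^*$, $s^a$, and $\tilde s^a$.

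**Remark 1.** Some limit on bandwidth is needed for the problem to be meaningful. On an ideal continuous-time channel, a continuous attack leaves all jumps intact. Bounded jumps of size $\arctan\bar s(n)$ would then deliver exact position samples.

### C. Attack Model

As in [1], only the rate of the attack is restricted.

**Assumption 2.** For some $\bar d\ge0$ unknown to both vehicles, and for all $t,t',\nu$,
$$\|x^a(t)-x^a(t')\|\le\bar d\,|t-t'|,\qquad \|y^a(t_{\nu+1})-y^a(t_\nu)\|\le\bar d\,\Delta .$$

We call this an attack of rate $\bar d$. It may depend on the transmitted signals.

### D. Error Profiles

The next definition specifies the performance required of a design.

**Definition 1.** A *profile* is a nondecreasing map $\gamma:[0,\infty)\to[0,\infty]$ with $\gamma(r)\ge r$ everywhere and $\gamma(r)=r$ on $[0,1]$. A design *attains* $c\gamma$ on $\mathcal M_V$ if
$$\limsup_{t\to\infty}\|\tilde x^a(t)\|\le c\,\gamma(\bar d)$$
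for every motion in $\mathcal M_V$, every $\bar d$, and every attack of rate $\bar d$. The least power $P^\star(\gamma;c,V)$ is the infimum of $\sup_{\mathcal M_V}\|y\|_{\mathcal P}^2$ over these designs.

The guarantee of [1] corresponds to $\gamma(r)=r$. An infinite value of $\gamma$ means that nothing is required at that rate. Define
$$J(\gamma)=\Big(\int_0^\infty\frac{r^3}{\gamma(r)^2}\,dr\Big)^{1/2},\qquad \beta_k=\frac{4^k}{\gamma(2^k)},\qquad \Lambda=\Big(\sum_{k\ge0}\beta_k^2\Big)^{1/2}.$$
Then $\beta_0=1$ and $\beta_k\le2^k$. By monotonicity, the integrand contributes at most $\frac{15}{4}\beta_k^2$ on $[2^k,2^{k+1}]$ and at least $\frac{15}{64}\beta_k^2$ on $[2^{k-1},2^k]$. It contributes $1/2$ on $[0,1]$. Therefore
$$\Lambda/3\le J(\gamma)\le3\Lambda .\tag{1}$$
The integers $k\ge0$ with $\gamma(2^k)<\infty$ are called *levels*. All sums over $k$ below run over levels.

## III. Attack Estimation

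### A. Power Required by Any Design

We first show that a bounded auxiliary output cannot accommodate two different cruising speeds.

**Proposition 1.** Suppose that two motions in $\mathcal M_V$ have an unbounded position difference, and that both produce packets of norm at most $A$. For one of them, an attack of rate $\max\{\sqrt3V,10A\}$ gives $\limsup_{t\to\infty}|\tilde s^a(t)|=\infty$.

*Proof:* For either motion, the attack $x^a=-\bar x$, $y^a=-y$ has the stated rate and makes all received signals zero. The observer thus returns the same estimate in both cases, while the two signals $s^a$ have an unbounded difference. ∎

The output must therefore be large occasionally. The next theorem bounds its power from below.

**Theorem 1.** For all $V,c>0$ there is $c_-=c_-(V,c)>0$ with the following property. Under Assumptions 1 and 2, let a design of any output dimension satisfy $\limsup_{t\to\infty}|\tilde s^a(t)|\le c\gamma(\bar d)$ on $\mathcal M_V$ for all $\bar d\ge1$. Then some motion in $\mathcal M_V$ with $\bar x(0)=0$ has
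$$\|y\|_{\mathcal P}^2\ge c_-J(\gamma).$$
In particular, the power is infinite on some motion if $J(\gamma)=\infty$.

*Proof:* We construct one random motion that forces large packets at all levels simultaneously.

*Step 1: The motion.* Choose $\epsilon_k>0$ such that
$$\sum_k\epsilon_k^2\le\frac1{16},\qquad \sum_k\epsilon_k\beta_k\ge\frac\Lambda4 .$$
If $\Lambda<\infty$, take $\epsilon_k=\beta_k/(4\Lambda)$. Otherwise take $\epsilon_k=\beta_k/(6S_k)$, where $S_k=\sum_{j\le k}\beta_j^2$. In that case $\sum\beta_k^2/S_k^2\le2$ by telescoping, and $\sum\beta_k^2/S_k=\infty$ by the Abel–Dini theorem.

Fix a smooth $\varphi\ge0$ supported in $[0,1]$ with integral one. Choose $\eta>0$ so that $\eta$, $\eta\|\varphi'\|_1$, and $\eta\|\varphi''\|_1$ are at most $\min\{V,1/2\}$. Put
$$G_k=c\gamma(2^k)+1,\qquad H_k=\big\lceil(2G_k/\eta+3)/\epsilon_k\big\rceil .$$
Then $H_k\le c_0\gamma(2^k)/\epsilon_k$ with $c_0=2(c+1)/\eta+4$, and hence
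$$\sum_k\frac{4^k}{H_k}\ge\frac{\Lambda}{4c_0}.\tag{2}$$

Let $\varsigma_{k,j}$, $j\ge0$, be independent uniform signs. Associate $\varsigma_{k,j}$ with the block $I_{k,j}=(jH_k,(j+1)H_k]$, and set
$$X(t)=\sum_{k,j}\epsilon_k\varsigma_{k,j}\mathbf 1_{I_{k,j}}(t),\qquad \bar v=\eta\,\varphi*\operatorname{sat}_1(X),\qquad \bar s(0)=0 .$$
The series is constant on each interval $(n,n+1]$ and converges almost surely on all of them. The motion lies in $\mathcal M_V$, starts at zero, and satisfies $\|\dot{\bar x}\|\le1$. Moreover,
$$\Big|\bar s(t)-\eta\int_0^t\operatorname{sat}_1(X)\Big|\le\eta .\tag{3}$$

*Step 2: The attacks.* Call a packet *$k$-large* if its norm exceeds $2^k/10$. Attack $k$ sets $x^a=-\bar x$. It leaves $k$-large packets unchanged and sets $y^a=-y$ on all other packets. This attack has rate $2^k$, and the observer sees only the $k$-large packets.

Let $F_{k,j}$ be the event that a $k$-large packet is sent during $I_{k,j}$. Let $E_{k,j}$ be the event that $|\tilde s^a|>G_k$ at the end of $I_{k,j}$ under attack $k$. By hypothesis, almost surely only finitely many of the events $E_{k,j}$ occur for each $k$. Thus $\Pr(E_{k,j})\to0$ as $j\to\infty$.

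*Step 3: One block.* On $I_{k,j}$, write $X=X'+\epsilon_k\varsigma_{k,j}$. Chebyshev's inequality gives $\Pr(|X'(t)|>1/2)\le1/4$. By Markov's inequality, with probability at least $1/2$ we have $|X'|\le1/2$ on at least half of the block. This event does not involve $\varsigma_{k,j}$.

Fix the other signs so that it occurs, and compare the motions $\bar x^\pm$ given by $\varsigma_{k,j}=\pm1$. They agree up to time $jH_k$. On the block, the difference of their signals $\operatorname{sat}_1(X)$ is nonnegative, and it equals $2\epsilon_k$ wherever $|X'|\le1/2$. By (3), at the end of the block,
$$\bar s^+-\bar s^-\ge\eta(\epsilon_kH_k-2)>2G_k .$$
If neither motion produces a $k$-large packet in the block, the observer receives identical data up to its end. Its error then exceeds $G_k$ for at least one sign. Consequently $\Pr(F_{k,j}\cup E_{k,j})\ge1/4$, and
$$\liminf_{j\to\infty}\Pr(F_{k,j})\ge\frac14 .\tag{4}$$

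*Step 4: Summation over levels.* Summing a geometric series shows that every packet satisfies
$$\|y\|^2\ge\frac34\sum_k\frac{4^k}{100}\,\mathbf 1\{y\text{ is }k\text{-large}\}.$$
Let $N_k(T)$ count the blocks $I_{k,j}\subset[0,T]$ for which $F_{k,j}$ occurs. With $T$ running over the integers, define
$$Y_K=\limsup_{T\to\infty}\sum_{k\le K}\frac{4^kN_k(T)}{T},\qquad \Sigma_K=\sum_{k\le K}\frac{4^k}{H_k}.$$
Then $\|y\|_{\mathcal P}^2\ge\frac3{2000}Y_K$. The sums defining $Y_K$ lie in $[0,\Sigma_K]$, so (4) and the reverse Fatou lemma give $\mathbb E\,Y_K\ge\Sigma_K/4$. Hence $\Pr(Y_K\ge\Sigma_K/8)\ge1/8$.

The events $\{\|y\|_{\mathcal P}^2\ge3\Sigma_K/16000\}$ therefore have probability at least $1/8$. They decrease with $K$, so their intersection also has probability at least $1/8$. The claim follows from (1) and (2). ∎

**Remark 2.** The law of the motion and the attack rules do not depend on the design. A secret key shared by the vehicles therefore does not help against an attacker who can read a packet before altering it: the proof applies to each value of the key.

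### B. A Multi-Frame Auxiliary System and Its Observer

Assume now that $J(\gamma)<\infty$. We replace the single pre-agreed frame of [1] by one adjustable frame per level. Higher frames are coarser, and their corrections are sent with larger amplitude. Define
$$w_k^2=\max_{j\ge k}2^{k-j}\beta_j^2,\qquad \ell_k=\frac{4^k}{w_k},\qquad L_k=\frac{24\Lambda\,4^k}{w_k^2},\qquad T_k=2^{k+1}.$$
Here $\ell_k$ is the step of frame $k$, $L_k$ is its time constant, and $T_k$ is its update period.

The following lemma collects the properties of these parameters.

**Lemma 1.** We have $\sum_kw_k^2\le2\Lambda^2$. For all levels,
$$\ell_k\le\gamma(2^k),\qquad \ell_{k+1}\ge2\ell_k,\qquad L_{k+1}\ge2L_k,\qquad L_k\ge12T_k .$$

*Proof:* Bounding the maximum by a sum gives the first claim. The inequality $w_k\ge\beta_k$ gives $\ell_k\le\gamma(2^k)$. The inequality $w_{k+1}^2\le2w_k^2$ gives the two doubling properties. Finally, $\beta_j^2\le2^j\Lambda$ implies $w_k^2\le2^k\Lambda$, so $L_k\ge24\cdot2^k$. ∎

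*Auxiliary system.* The *slots* of level $k$ are the odd multiples of $2^k$. They are spaced by $T_k$, and no two levels share a slot. Let $n_k$ denote the latest slot of level $k$ not exceeding $n$. The origin of frame $k$ is
$$s^{(k)}(t)=\ell_kq_k(t)+\frac{\ell_k}{L_k}\int_0^tq_k ,\tag{5}$$
where $q_k(t)$ is the sum of its integer corrections up to and including time $t$. A correction thus changes both the position and the speed of the frame.

At an integer time $n\ge1$, with $n$ an odd multiple of $2^k$, the sender acts as follows.

1. It computes $e=\bar s(n)-s^{(k)}(n^-)$.
2. It sets the correction $b_n$ to zero if $|e|<\ell_k$, and to an integer nearest to $e/\ell_k$ otherwise. If $k$ is not a level, it sets $b_n=0$.
3. It sends, in the five packets of $[n,n+1)$, the scalars
$$0,\qquad 2^{k+2}b_n,\qquad \bar s(n_0)-s^{(0)}(n_0),\qquad \bar v(n),\qquad a(n).$$

Packets before time 1 are zero. After every slot of level $k$,
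$$|\bar s-s^{(k)}|\le\ell_k,\tag{6}$$
and the bound improves to $\ell_k/2$ if the correction was nonzero.

*Observer.* The observer uses a speed bound $W\in[1,\infty]$, where $W=\infty$ is allowed. It subtracts the first packet of cycle $n$ from the other four. The results $\hat y_1,\dots,\hat y_4$ each differ from the transmitted values by at most $\bar d$. It rounds $2^{-k-2}\hat y_1$ to an integer and uses this correction to run a copy $\hat s^{(k)}$ of (5).

Let $K$ be the largest level with $2^K\le n$. For $0\le k\le K$, the observer forms
$$\mu_k=\hat s^{(k)}(n_k)+\sum_{i=n_k+1}^{n}\operatorname{sat}_W\big(\bar s^*(i)-\bar s^*(i-1)\big),\qquad R_k=\ell_k+T_k\min\{T_k,2W\}.$$
It sets $\mu_{-1}=\mu_0+\hat y_2$ and combines these position estimates as
$$\hat s(n)=\mu_K+\sum_{k=0}^{K}\operatorname{sat}_{2R_k}(\mu_{k-1}-\mu_k).\tag{7}$$
Its output is
$$\hat x^a(t)=\bar x^*(n)-[\hat s(n),\ \hat y_3,\ \hat y_4]^\top,\qquad t\in[n+1,n+2),$$
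with $\hat x^a=0$ for $t<2$.

The next theorem shows that (7) adapts to the unknown attack rate.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $J(\gamma)<\infty$. For every motion with $|\bar v|\le W$,
$$\|\tilde x^a(t)\|\le\big(9+20\min\{W,\Lambda\}\big)\gamma(\bar d),\qquad t\ge\bar d+2 .\tag{8}$$

*Proof:* We may assume $\gamma(\bar d)<\infty$. Put $n=\lfloor t\rfloor-1$, so that $n>\bar d$.

Call level $k$ *safe* if $\bar d<2^{k+1}$. All corrections of a safe level are decoded exactly, so $\hat s^{(k)}=s^{(k)}$. Each saturated increment in $\mu_k$ differs from the true increment by at most $\min\{\bar d,2W\}$. Since $n-n_k<T_k$, (6) yields
$$|\mu_k-\bar s(n)|\le R_k\quad\text{for every safe level }k\le K .$$
Lemma 1 gives $R_{k+1}\ge2R_k$. Hence term $k\ge1$ of the sum in (7) is unsaturated whenever level $k-1$ is safe.

Suppose $\bar d<2$. Then every level is safe. The term $k=0$ is also unsaturated, because $|\hat y_2|\le\ell_0+2\le2R_0$. The sum telescopes to $\hat s(n)=\mu_{-1}$. Since $n-n_0\le1$, we obtain $|\hat s(n)-\bar s(n)|\le2\bar d$.

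Suppose $\bar d\ge2$, and let $k=\lfloor\log_2\bar d\rfloor$. This is a safe level, and $k\le K$. The terms above $k$ telescope, so
$$|\hat s(n)-\bar s(n)|\le R_k+2\sum_{j\le k}R_j\le5R_k .$$
We have $\ell_k\le\gamma(2^k)$, $T_k^2=4\beta_k\gamma(2^k)$, and $2WT_k\le4W\gamma(2^k)$. Therefore $R_k\le(1+4\min\{W,\Lambda\})\gamma(\bar d)$.

In both cases, $\hat y_3$ and $\hat y_4$ add at most $2\bar d$ to the error. The change of $x^a$ between times $n$ and $t$ adds at most $2\bar d$ more. Since $\bar d\le\gamma(\bar d)$, (8) follows. ∎

### C. Power of the Proposed Auxiliary System

A motion of bounded speed cannot surprise all frames at once. The following square-function estimate makes this precise.

**Lemma 2.** Let $L_{k+1}\ge2L_k>0$. Let each $\kappa_k\ge0$ vanish for $t<0$ and be nonincreasing for $t\ge0$, with $\kappa_k(0)=1$ and $\int\kappa_k=L_k$. For $g\in\mathcal L_2(\mathbb R)$, put $f_k=\kappa_k*g$. If each $\mathcal I_k$ is a family of nonoverlapping intervals of length at most $L_k$, then
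$$\sum_k\frac1{L_k}\sum_{I\in\mathcal I_k}|\delta_If_k|^2\le C\|g\|_2^2 .$$

*Proof:* Each $f_k$ is continuous and square integrable. We begin with a standard fractional Sobolev argument (cf. [16]). For continuous $f$, let $f_I$ be its mean on $I$, and let
$$[f]_I^2=\iint_{I\times I}\frac{|f(t)-f(t')|^2}{|t-t'|^{5/2}}\,dt\,dt' .$$
If $I'$ is one half of $I$, Jensen's inequality gives $|f_{I'}-f_I|^2\le2|I|^{1/2}[f]_I^2$. Halve repeatedly toward each endpoint and sum the resulting geometric series. This gives $|\delta_If|^2\le C|I|^{1/2}[f]_I^2$.

The squares $I\times I$, $I\in\mathcal I_k$, do not overlap. With $\mathcal F$ denoting the Fourier transform, Plancherel's theorem yields
$$\sum_{I\in\mathcal I_k}|\delta_If_k|^2\le CL_k^{1/2}[f_k]_{\mathbb R}^2\le CL_k^{1/2}\int|\omega|^{3/2}|\mathcal F\kappa_k|^2|\mathcal Fg|^2\,d\omega .$$
The kernel has integral $L_k$ and total variation 2, so $|\mathcal F\kappa_k(\omega)|\le\min\{L_k,2/|\omega|\}$. The sum in the lemma is therefore at most
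$$C\int\sum_k\min\big\{(L_k|\omega|)^{3/2},(L_k|\omega|)^{-1/2}\big\}\,|\mathcal Fg|^2\,d\omega .$$
Because $L_{k+1}\ge2L_k$, the inner sum is bounded by an absolute constant. ∎

We can now bound the transmitted power.

**Theorem 3.** Let Assumption 1 hold, and let $J(\gamma)<\infty$. For every motion with bounded speed and acceleration, the auxiliary system of Section III-B satisfies
$$\|y\|_{\mathcal P}^2\le CJ(\gamma)\big(1+\|\bar v\|_\infty^2+\|a\|_\infty^2\big).$$

*Proof:* Since $\ell_0\le1$, the last three packets of each cycle have total squared amplitude at most $1+\|\bar v\|_\infty^2+\|a\|_\infty^2$. As $\Lambda\ge1$, only the corrections remain to be bounded.

Fix $T\ge1$. Let $g=\bar s(0)$ on $[-1,0)$, $g=\bar v$ on $[0,T]$, and $g=0$ elsewhere. Then $\bar s(t)=\int_{-\infty}^tg$ on $[0,T]$, and we use this formula to extend $\bar s$ to negative times. Fix a level $k$ with $2^k\le T$. Omit the index $k$ from $\ell$, $L$, and $q$, and set $q=0$ at negative times.

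*Step 1: Comparison with a linear filter.* Write the slots in $[0,T]$ as $\theta_j=2^k+jT_k$, and add a fictitious slot $\theta_{-1}=-2^k$. Define
$$z(t)=\bar s(t)-\frac\ell L\int_0^tq,\qquad e_j=z(\theta_j)-\ell q(\theta_j),\qquad \alpha=\frac{T_k}{L}\le\frac1{12}.$$
Then $z(\theta_{-1})=e_{-1}=0$, and $|e_j|\le\ell$ by (6). Since $q$ is constant between slots,
$$z(\theta_{j+1})=(1-\alpha)z(\theta_j)+\alpha e_j+\int_{\theta_j}^{\theta_{j+1}}g .$$
Let $\kappa_k(t)=(1-\alpha)^{\lfloor t/T_k\rfloor}$ for $t\ge0$, and zero otherwise. This kernel satisfies the hypotheses of Lemma 2. The samples of $f_k=\kappa_k*g$ obey the same recursion without the term $\alpha e_j$. Hence $\rho_j=z(\theta_j)-f_k(\theta_j)$ satisfies
$$\rho_{j+1}=(1-\alpha)\rho_j+\alpha e_j,\qquad \rho_{-1}=0 .$$
It follows that $|\rho_j|\le\ell$ and $|\rho_{j+1}-\rho_j|\le2\alpha\ell$. Thus every interval $I$ whose endpoints are slots and whose length is at most $L/12$ satisfies
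$$|\delta_Iz|\le|\delta_If_k|+\ell/6 .\tag{9}$$

*Step 2: One correction.* Consider a nonzero correction $b$ at slot $t'$, triggered by the error $e$. Then $|e|\ge\ell$ and $\ell|b|\le|e|+\ell/2$. Let $t$ be the slot of the previous nonzero correction, or $\theta_{-1}$ if there is none. The frame error just after $t$ is at most $\ell/2$, and its change until $t'^-$ equals the change of $z$.

If $t'-t\le L/12$, take $I=[t,t']$. By (9), $|e|\le2\ell/3+|\delta_If_k|$, so $|e|\le3|\delta_If_k|$. Therefore
$$b^2\le21\,\ell^{-2}|\delta_If_k|^2 .$$

If $t'-t>L/12$, take $I=[t'-T_k,t']\subset[t,t']$. By (6) and (9), $|e|\le7\ell/6+|\delta_If_k|$. Therefore
$$b^2\le6+2\,\ell^{-2}|\delta_If_k|^2 .$$
The second case occurs at most $24T/L$ times, because the intervals $[t,t']$ do not overlap and lie in $[-T,T]$.

*Step 3: Summation over levels.* The chosen intervals form a family $\mathcal I_k$ as in Lemma 2. By the definitions of the parameters,
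$$\frac{4^k}{L_k}=\frac{w_k^2}{24\Lambda},\qquad \frac{4^k}{\ell_k^2}=\frac{24\Lambda}{L_k}.$$
The correction packets of level $k$ up to time $T$ thus satisfy
$$\sum(2^{k+2}b)^2\le\frac{96\,Tw_k^2}{\Lambda}+\frac{C\Lambda}{L_k}\sum_{I\in\mathcal I_k}|\delta_If_k|^2 .$$
By Lemmas 1 and 2, the total over all levels is at most
$$C\Lambda\Big(T+\bar s(0)^2+\int_0^T\bar v^2dt\Big).$$
Divide by $T$, let $T\to\infty$, and apply (1). ∎

Theorems 1–3 together give the main result.

**Corollary 1.** Under Assumptions 1 and 2, let $V>0$ and $c\ge9+20\max\{V,1\}$. Then every profile satisfies
$$c_-(V,c)\,J(\gamma)\ \le\ P^\star(\gamma;c,V)\ \le\ C(1+V^2)\,J(\gamma).$$
In particular, $c\gamma$ is attainable on $\mathcal M_V$ with finite power if and only if $\int_0^\infty r^3\gamma(r)^{-2}dr<\infty$.

*Proof:* The lower bound is Theorem 1. The upper bound follows from Theorems 2 and 3 with $W=\max\{V,1\}$. ∎

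**Remark 3.** Our observer retains a decoding error indefinitely, whereas the observer of [1] forgets its past. Theorem 2 therefore needs the rate bound from $t=0$, as Assumption 2 provides. It does not cover recovery after a temporary violation of that bound.

## IV. Stability Analysis

We now consider a leader, indexed by 0, and $N$ followers in a predecessor-following chain. Link $i$ carries data from vehicle $i-1$ to vehicle $i$. Its attack rate is $\bar d_i$ and its estimation error is $r_i$. With standstill gap $d_{i-1,i}$ and headway $h$, define
$$\zeta_i=s_{i-1}-s_i-d_{i-1,i}-hv_i,\qquad \xi_i=[\zeta_i,\ v_{i-1}-v_i,\ a_i]^\top .$$
The compensated controller of [1] is
$$u_i=k_{1,\sigma}\zeta_i+k_{2,\sigma}(v_{i-1}-v_i)+k_{3,\sigma}(a_{i-1}-a_i)+[k_{1,\sigma},k_{2,\sigma},k_{3,\sigma}]\,r_i .\tag{10}$$
It gives $\dot\xi_i=A_\sigma\xi_i+B^a_\sigma a_{i-1}+B^r_\sigma r_i$, where $C_a=[0,0,1]$ and
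$$A_p=\begin{bmatrix}0&1&-h\\0&0&-1\\ \frac{k_{1,p}}{\tau_p}&\frac{k_{2,p}}{\tau_p}&-\frac{1+k_{3,p}}{\tau_p}\end{bmatrix},\quad B_p^a=\begin{bmatrix}0\\1\\ \frac{k_{3,p}}{\tau_p}\end{bmatrix},\quad B_p^r=\frac{C_a^\top[k_{1,p},k_{2,p},k_{3,p}]}{\tau_p}.$$

We use the stability condition of [1, Theorem 3].

**Assumption 3.** There are $P\succ0$ and $\alpha_0>0$ such that $A_p^\top P+PA_p\preceq-\alpha_0P$ for all $p\in\mathcal S$.

The next theorem shows that $J(\gamma)$ also governs the closed loop.

**Theorem 4.** Let Assumptions 1 and 2 hold on every link.

(a) Suppose that Assumption 3 holds, $J(\gamma)<\infty$, and every $\gamma(\bar d_i)$ is finite. Use (10) and the design of Section III-B with $W=\infty$. For every switching signal and every leader with bounded speed and acceleration, all auxiliary outputs have finite power, and
$$\limsup_{t\to\infty}\|\xi_i(t)\|\le M_i\Big(\limsup_{t\to\infty}|a_0(t)|+\sum_{j=1}^i\gamma(\bar d_j)\Big).$$
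The constant $M_i$ depends only on $i$, $\Lambda$, and the closed-loop matrices.

(b) Suppose that $J(\gamma)=\infty$, and fix $V,c>0$. Let the leader use any auxiliary system. Let follower 1 use any causal Borel controller based on its own state and the received data. If $\limsup_{t\to\infty}|\zeta_1(t)|\le c\gamma(\bar d_1)$ for all leader motions in $\mathcal M_V$ and all attacks of rate $\bar d_1\ge1$, then the leader's auxiliary output has infinite power on one of these motions.

*Proof:* (a) Theorem 2 with $W=\infty$ places no restriction on the sender's speed. Hence each $r_i$ is bounded, and eventually $\|r_i\|\le(9+20\Lambda)\gamma(\bar d_i)$. By Assumption 3, the transition matrix of $A_\sigma$ decays exponentially, uniformly in $\sigma$. Variation of constants shows that $\xi_i$ is bounded whenever $a_{i-1}$ is, and that
$$\limsup\|\xi_i\|\le M\big(\limsup|a_{i-1}|+\limsup\|r_i\|\big)$$
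for a constant $M$ determined by the matrices. Induction on $i$ gives the stated bound. It also shows that all relative speeds and accelerations are bounded. Every vehicle thus has bounded speed, and Theorem 3 applies.

(b) Fix $\sigma$ and the follower's initial state. Then $s_1+hv_1+d_{0,1}$ is a causal function of the received data. Subtracting it from the received position $s_0+s^a$ gives an estimate of $s^a$ with error $-\zeta_1$. Theorem 1 applies to this estimate. ∎

Part (a) also preserves the acceleration estimate of [1]. Suppose that common matrices $P^a,P^r\succ0$ and a constant $\chi>0$ satisfy, for all $p$,
$$\begin{bmatrix}A_p^\top P^a+P^aA_p+C_a^\top C_a&P^aB_p^a\\ *&-1\end{bmatrix}\preceq0,\qquad \begin{bmatrix}A_p^\top P^r+P^rA_p+C_a^\top C_a&P^rB_p^r\\ *&-\chi^2I\end{bmatrix}\preceq0 .$$
Under these conditions and Assumption 3, [1, Theorem 3] states that $\|a_i\|_{\mathcal P}\le\|a_{i-1}\|_{\mathcal P}+\chi\|r_i\|_{\mathcal P}$. Theorem 2 then gives
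$$\|a_i\|_{\mathcal P}\le\|a_0\|_{\mathcal P}+\chi(9+20\Lambda)\sum_{j=1}^i\gamma(\bar d_j).$$
This now holds with finite auxiliary power and without integrability of the speed deviation.

## V. Case Studies

The following cases are evaluated analytically from Corollary 1, with $V$ and $c$ fixed as there. Each profile equals $r$ on $[0,1]$.

| $\gamma(r)$ for $r\ge1$ | $J(\gamma)^2$ | Least power $P^\star$ |
|---|---|---|
| $r$ or $r^2$ | $\infty$ | infinite |
| $r^2(1+\ln r)^\theta$, $0\le\theta\le\frac12$ | $\infty$ | infinite |
| $r^2(1+\ln r)^\theta$, $\theta>\frac12$ | $\frac12+\frac1{2\theta-1}$ | of order $(2\theta-1)^{-1/2}$ as $\theta\downarrow\frac12$ |
| $r$ up to $D$, then $\infty$ | $D^2/2$ | of order $D$ |
| $r^2$ up to $D$, then $\infty$ | $\frac12+\ln D$ | of order $\sqrt{\ln D}$ as $D\to\infty$ |

### A. Protection at All Attack Rates

The first row shows that no design of finite power extends the linear guarantee of [1] to $\mathcal M_V$, however small $V$ is. A cubic guarantee is attainable. For $\gamma(r)=\max\{r,r^3\}$, the parameters are $\Lambda=2/\sqrt3$, $\ell_k=8^k$, and $L_k=16\sqrt3\cdot16^k$. With $W=\infty$, Theorem 2 gives
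$$\|\tilde x^a(t)\|\le33\max\{\bar d,\bar d^{\,3}\},\qquad t\ge\bar d+2 .$$

### B. Protection up to a Design Rate

Suppose that a linear guarantee is required only for $\bar d\le D$, where $D\ge\max\{1,\sqrt3V\}$. By Proposition 1, some packets must have amplitude above $D/10$. The fourth row shows that a root-mean-square amplitude of order $\sqrt D$ is necessary and sufficient. If a quadratic error is acceptable, the last row reduces this amplitude to order $(\ln D)^{1/4}$.

## VI. Conclusion

For auxiliary outputs sent in periodic packets, this paper determined, up to constants, the power needed to protect a freely maneuvering vehicle against attacks of unknown rate. A bounded output cannot protect against all rates. An output of finite power can, exactly when the error profile satisfies $\int_0^\infty r^3\gamma(r)^{-2}dr<\infty$. A hierarchy of adjustable moving frames attains the optimal order and can be used with the switched controller of [1].

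The constants in the two bounds have not been matched. Packet losses, clock offsets, recovery from decoding errors, and collision avoidance remain for future work.
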